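# The Hessian of random tall-skinny networks is localized in depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the eigenvectors and the local eigenvalue statistics of the Hessian of a network that is much deeper than it is wide. For linear and leaky-ReLU networks of fixed width at Gaussian initialization, a typical leading eigenvector lives on a number of layers that does not grow with the depth. Local eigenvalue counts stay within a bounded distance of those of a Poisson process, whose rate may be random. This rules out, in the deep limit, the random matrix statistics reported for shallower networks. The proof starts from an exact formula: on one example, the pseudoinverse of the Hessian is block-tridiagonal plus rank one.

## 1 Introduction

The Hessian of a deep net couples every layer to every other layer. Rahimi [1] showed that it can nevertheless be inverted in time linear in the depth, by lifting it to a block-tridiagonal system, and proposed using the inverse to precondition the training of tall-skinny networks. Training starts from random weights, so at its first step this system is a long chain with random coefficients. Disordered chains tend to trap their eigenvectors on a few sites, an effect known as Anderson localization. This article asks whether the Hessian does the same. *Are the curvature directions of a tall-skinny network spread over all its layers, or does each belong to a few?*

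The available evidence suggests spreading. Baskerville, Granziol and Keating [2] found that the eigenvalue spacings of network Hessians match the Gaussian orthogonal ensemble (GOE), both before and after training. GOE spacings normally accompany delocalized eigenvectors, and later theory assumes delocalization of the Hessian's noise [3]. For deep narrow networks, Orvieto et al. [4] determined the overall size of the Hessian, almost surely at width one and in expectation at larger widths. Other work treats its rank [5], its global spectrum [6], and the decay of Gauss–Newton blocks under contraction hypotheses [7]. We know of no earlier theorem on localization in depth or on local eigenvalue statistics in this regime.

We consider bias-free linear and leaky-ReLU networks with Gaussian weights, fixed width $a\ge2$, and depth $L\to\infty$. The dataset may have up to $e^{\sqrt L}$ examples, and the loss is arbitrary apart from a mild non-cancellation condition. We prove two main results.

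- **Eigenvectors.** All but a $\delta$ fraction of the $(2a-1)L$ leading eigenvectors carry $1-\delta$ of their mass on a number of layers independent of $L$ (Claim 5). Nearly all the other eigenvalues are negligible.
- **Eigenvalues.** On the scale of the mean spacing, eigenvalue counts are within $2a$ of Poisson counts. In particular, they do not follow the GOE (Claim 7).

For one example, we also obtain the pseudoinverse of the Hessian in closed form. Apart from a rank-one term, the damped inverse decays exponentially with the distance between layers, even when the damping is too small to make the Hessian positive definite.

Martens and Grosse [8] approximate the inverse Fisher matrix by a block-tridiagonal one, and Bernacchia et al. [9] compute exact natural gradients in linear networks. Our formula is exact and concerns the full Hessian. It is an instance of the classical duality between semiseparable and tridiagonal matrices [10], and it turns the Hessian into a relative of Dyson's chain of random masses [11].

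To analyze this chain we borrow fractional moments [12], spectral averaging [13], Minami's division into independent boxes [14], and a resampling argument of Combes, Germinet and Klein [15]. Theorems for random band matrices [16, 17] do not apply, since each of our blocks depends on all the weights. Also, the random masses act as multiples of the identity on whole blocks, for which the general theory gives only compound Poisson limits [18]. We exclude multiple points by showing that a Schur complement has simple spectrum, an idea related to Mallick's multiplicity bounds [19].

## 2 Overview

The argument has six steps.

1. Split the one-example Hessian into a rank-one term and a multiple of $A=\nabla^2\log|f|$, where $f$ is the network's output.
2. Compute the pseudoinverse $T$ of $A$. It is block-tridiagonal, and a layer that nearly annihilates its input is a weak link in it.
3. Separate the norm of each weight matrix from its direction. The norms act on $T$ as independent random masses.
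4. Average over the masses to show that each weak link halves a fractional moment of the resolvent of $T$.
5. Deduce that $A$ has localized eigenvectors and Poisson eigenvalues.
6. Transfer both conclusions to a dataset, using the fact that a deep narrow network maps all its inputs to nearly the same direction.

## 3 Notation

The network has weights $W_1,\dots,W_L\in\mathbb R^{a\times a}$, with $L\ge2$ and $p=a^2$ parameters per layer. On an input $z_0\ne0$ it computes

$$z_\ell=\sigma(W_\ell z_{\ell-1})\quad(\ell<L),\qquad z_L=W_Lz_{L-1},\qquad f=e_1^\top z_L .$$

Here $\sigma(t)=\max(t,\nu t)$ acts entrywise, and $0<\nu\le1$. We exclude $\nu=0$ because a ReLU network of fixed width outputs zero with probability tending to one.

Call the weights *regular* if $f$ and all hidden preactivations are nonzero. In probabilistic statements the weights are independent standard Gaussians, and are almost surely regular. Any other common variance can be absorbed into the loss, at the price of multiplying the Hessian by a constant.

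Let $D_\ell$ be the diagonal matrix of slopes of $\sigma$ at layer $\ell$, with $D_L=I$, and let $J_\ell=D_\ell W_\ell$. Backpropagation computes the column vectors

$$b_L=e_1,\qquad c_\ell=D_\ell b_\ell,\qquad b_{\ell-1}=W_\ell^\top c_\ell .$$

They satisfy $b_\ell^\top z_\ell=f$ for every $\ell$. Differentiating with respect to the weights, set

$$\gamma=\nabla f/f,\qquad \gamma_\ell=c_\ell z_{\ell-1}^\top/f,\qquad A=\nabla^2\log|f|=\nabla^2f/f-\gamma\gamma^\top .$$

A dataset consists of $n$ fixed nonzero inputs, with outputs $f^1,\dots,f^n$. Symbols without a superscript refer to the first example. The loss is $\Phi(f^1,\dots,f^n)$ for a $C^2$ function $\Phi$, and $H$ is its Hessian in the weights. The natural scale of $H$ is $\kappa=\sum_kf^k\partial_k\Phi$. Our only assumption on the data is that, as $L\to\infty$,

$$n\le e^{\sqrt L},\qquad \mathbb P\Big(0<\sum_k|f^k\partial_k\Phi|\le e^{\sqrt L}|\kappa|\Big)\to1. \tag{1}$$

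For one example, this says that $\kappa\neq0$ with probability tending to one.

**Example 1.** Take $\Phi=\frac12|\varphi-y|^2$, where $\varphi$ is the vector of outputs and $n$ is polynomial in $L$. Suppose the labels are uniformly bounded, have uniformly bounded densities, and are independent of each other and of the weights. Given the weights, $\kappa/|\varphi|=|\varphi|-y^\top\varphi/|\varphi|$ has density $O(\sqrt n)$. Its absolute value therefore exceeds $1/(L\sqrt n)$ with probability $1-O(1/L)$. The sum in (1) is at most $|\kappa|+2|y||\varphi|$, so (1) holds.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Subscripts denote layer blocks, and $P_\ell$ projects onto layer $\ell$. The *mass* of a unit vector on a set of layers is its squared norm there. The number of eigenvalues of $M$ in a set $I$ is $N_M(I)$, and

$$I_K=\{t\in\mathbb R:1/K\le|t|\le K\}.$$

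Positive constants $C,c,\mu$ may depend on $a,\nu,K$, but never on $L$ or the inputs. *Tight* means bounded in probability, uniformly in $L$ and in the layers involved. We use two facts about symmetric matrices throughout. A perturbation of norm $\epsilon$ moves each ordered eigenvalue by at most $\epsilon$. A perturbation of rank $q$ changes the number of eigenvalues in any interval by at most $q$.

## 4 The inverse, in closed form

Let $\mathcal V_\ell$ be the space of matrices $c_\ell x^\top+yz_{\ell-1}^\top$ with $x,y\in\mathbb R^a$, where we require $x=0$ if $\ell=1$ and $y=0$ if $\ell=L$. The direct sum $\mathcal V$ of these spaces has dimension $(2a-1)L-2a+2$. Let $\omega_\ell$ be the orthogonal projection of $W_\ell$ onto $\mathcal V_\ell$.

For a vector $V=(V_1,\dots,V_L)$ in parameter space and $1\le\ell<L$, define

$$X_\ell=\frac{V_{\ell+1}^\top c_{\ell+1}}{|c_{\ell+1}|^2},\qquad Y_\ell=\frac{D_\ell^{-1}V_\ell z_{\ell-1}}{|z_{\ell-1}|^2},\qquad X_0=0 .$$

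The oblique projections $\Pi_\ell=I-z_\ell b_\ell^\top/f$ satisfy $\Pi_\ell J_\ell=J_\ell\Pi_{\ell-1}$. Appendix A proves the following.

**Claim 1.** *At regular weights, the range of $A$ is $\mathcal V$. Its pseudoinverse is the symmetric block-tridiagonal matrix $T$ defined by*

$$\langle V,TV\rangle=-\sum_{\ell=1}^L\langle\omega_\ell,V_\ell\rangle^2+2f\sum_{\ell=1}^{L-1}Y_\ell^\top\Pi_\ell\,(X_\ell-J_\ell X_{\ell-1}). \tag{2}$$

On one example, $H=\kappa A+\rho\gamma\gamma^\top$ with $\rho=\kappa+f^2\Phi''$. Since $\gamma$ is homogeneous of degree $-1$, Euler's identity gives $AW=-\gamma$. Hence $T\gamma=-\omega$ and $\langle\gamma,T\gamma\rangle=-L$. When $\kappa\notin\{0,L\rho\}$, the Sherman–Morrison formula on $\mathcal V$ gives

$$H^+=\frac1\kappa\Big(T-\frac{\rho}{\kappa-L\rho}\,\omega\omega^\top\Big).$$

Applying this matrix to a vector takes $O(Lp)$ operations. The method of [1], which also handles arbitrary layers and damping, takes $O(Lp^3)$.

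To expose the randomness in $T$, write $W_\ell=\sqrt{m_\ell}\,\hat W_\ell$ with $|\hat W_\ell|=1$. The *masses* $m_\ell$ are independent $\chi^2_p$ variables, independent of the *directions* $\hat W_\ell$. Let $\hat T$ be the matrix (2) evaluated at the directions, and let

$$S=\operatorname{diag}(\sqrt{m_\ell}\,I),\qquad g_\ell=|\hat W_\ell z_{\ell-1}|/|z_{\ell-1}|\le1 .$$

**Observation 1.** *We have $T=S\hat TS$, with $\|\hat T_{\ell\ell}\|\le5$ and $\|\hat T_{\ell,\ell+1}\|\le2g_\ell/\nu$.*

*Proof.* Rescaling the layers by positive constants adds a constant to $\log|f|$ and leaves each $\mathcal V_\ell$ unchanged. So $A=S^{-1}\hat AS^{-1}$, and $S$ preserves $\mathcal V$. This gives the identity.

For the bounds, take $W=\hat W$. Use $\|f\Pi_\ell\|\le2|z_\ell||b_\ell|$, $|b_\ell|\le|c_{\ell+1}|$ and $|z_\ell|\le g_\ell|z_{\ell-1}|$. They give

$$|fY_\ell^\top\Pi_\ell X_\ell|\le(2g_\ell/\nu)|V_\ell||V_{\ell+1}|,\qquad |fY_\ell^\top J_\ell\Pi_{\ell-1}X_{\ell-1}|\le2|V_\ell|^2 .$$

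Finally, $|\omega_\ell|\le1$. ∎

Tridiagonal structure alone does not cause localization.

**Example 2.** Take $\nu=1$, $z_0=e_1$ and $W_\ell=I$. For each $i\ge2$, the coordinates $y_\ell=(V_\ell)_{i1}$ and $x_\ell=(V_{\ell+1})_{1i}$ enter (2) only through $2\sum y_\ell(x_\ell-x_{\ell-1})$, with $x_0=0$. Up to signs, this is the adjacency matrix of a path. Its eigenvectors are sinusoids, with mass $O(1/L)$ on every layer.

## 5 The damped inverse decays

For an interval $\Lambda$ of layers, let $T_\Lambda$ be the corresponding principal submatrix. With $v_\ell=1/m_\ell$, define

$$G^\Lambda(E)=(T_\Lambda-E)^{-1},\qquad R^\Lambda(E)=\big(\hat T_\Lambda-E\operatorname{diag}(v_\ell I)\big)^{-1}.$$

For fixed real $E\ne0$ these exist almost surely, because the second determinant is a nonzero polynomial in $v$. They are related by $G^\Lambda_{ij}=\sqrt{v_iv_j}\,R^\Lambda_{ij}$.

**Claim 2.** *For every $E\in I_K$, every interval $\Lambda$, and all $i,j\in\Lambda$,*

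$$\mathbb E\|R^\Lambda_{ij}\|^{1/2}\le Ce^{-\mu|i-j|},\qquad \mathbb E\|G^\Lambda_{ij}\|^{1/4}\le Ce^{-\mu|i-j|}.$$

*Proof.* First fix the directions and all masses except $m_i,m_j$, where $i\ne j$. Put $\tau=(v_i+v_j)/2$ and $\zeta=(v_i-v_j)/2$. By the Schur complement formula, the restriction of $R^\Lambda$ to layers $i,j$ is $(M(\zeta)-E\tau)^{-1}$ for a symmetric $2p\times2p$ matrix $M(\zeta)$. For each $\zeta$, its norm exceeds $u$ only on a set of $\tau$ of length at most $4p/(|E|u)$.

The density of $v_\ell$ is at most $C(1+v)^{-2}$, so that of $(\tau,\zeta)$ is at most $C(1+|\zeta|)^{-2}$. Thus $\|R^\Lambda_{ij}\|>u$ has conditional probability at most $C/u$. The same holds for $i=j$, with $\tau=v_i$. Integrating this tail gives

$$\mathbb E_{m_i,m_j}\|R^\Lambda_{ij}\|^{1/2}\le C_1, \tag{3}$$

whatever the values of the variables held fixed.

Choose $\eta>0$ with $C_1(2\eta/\nu)^{1/2}\le\frac12$, and call a layer $k$ *weak* if $g_k\le\eta$. Weakness depends only on the directions. For $i\le k<j$, let $\Lambda'=\{\ell\in\Lambda:\ell\le k\}$. The resolvent identity gives

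$$R^\Lambda_{ij}=-R^{\Lambda'}_{ik}\;\hat T_{k,k+1}\;R^\Lambda_{k+1,j}.$$

Take $k$ to be the last weak layer in $[i,j)$. Only the last factor depends on $m_{k+1}$ and $m_j$. By (3) and Observation 1, the average of $\|R^\Lambda_{ij}\|^{1/2}$ over these masses is at most $\frac12\|R^{\Lambda'}_{ik}\|^{1/2}$. Repeat with the preceding weak layer, and finish with (3). The average over all masses is then at most $C_12^{-w}$, where $w$ counts the weak layers in $[i,j)$.

By rotation invariance, the law of $g_\ell$ given the earlier layers is fixed, so the $g_\ell$ are independent and identically distributed. Since $a\ge2$, we have $q=\mathbb P(g_\ell\le\eta)>0$. Hence $\mathbb E\,2^{-w}=(1-q/2)^{j-i}$, which proves the first bound. The second follows by Cauchy–Schwarz, as $\mathbb E v_\ell^{1/2}<\infty$. ∎

For $\lambda=1/E$, the off-diagonal blocks of $(A-\lambda)^{-1}$ are those of $-E^2(T-E)^{-1}$, so they obey the same bound. On one example, take the damping $\epsilon=-\lambda\kappa$ for any fixed $\lambda\ne0$. Whenever $H+\epsilon I$ is invertible,

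$$(H+\epsilon I)^{-1}=\kappa^{-1}(A-\lambda)^{-1}+(\text{a matrix of rank at most one}).$$

The first term decays exponentially away from the diagonal. No gap between $-\epsilon$ and the spectrum of $H$ is needed.

## 6 The eigenvectors

We first bound how often eigenvalues fall in a given set. Let $\hat{\mathbb E}$ denote the average over the masses with the directions fixed.

**Observation 2.** *Let $\ell\in\Lambda$. Let $h\ge0$ be a Borel function with $h(0)=0$, which may depend on the directions and on all masses except $m_\ell$. Then*

$$\mathbb E_{m_\ell}\Big[(m_\ell+m_\ell^{-1})\operatorname{tr}P_\ell h(T_\Lambda)\Big]\le C\int h(E)\frac{dE}{|E|}. \tag{4}$$

*Consequently, for an interval $I\subset I_K$ and $x=|\Lambda||I|$,*

$$\hat{\mathbb E}N_{T_\Lambda}(I)\le Cx,\qquad \hat{\mathbb E}N_{T_\Lambda}(I)^2\le C(x+x^2). \tag{5}$$

*Proof.* It suffices to prove (4) for continuous $h$ with compact support away from zero. Let $\Psi'(E)=h(E)/E$ and $u=\log m_\ell$. Since $dT_\Lambda/du=(P_\ell T_\Lambda+T_\Lambda P_\ell)/2$,

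$$\frac d{du}\operatorname{tr}\Psi(T_\Lambda)=\operatorname{tr}P_\ell h(T_\Lambda).$$

Changing $u$ changes $T_\Lambda$ by rank at most $2p$, so it changes $\operatorname{tr}\Psi(T_\Lambda)$ by at most $2p\int|\Psi'|$. This bounds the integral of the right side over all $u$. The density of $u$ times $e^u+e^{-u}$ is bounded, which proves (4).

Summing (4) over $\ell$ gives the first bound in (5). For the second, write $N=N_{T_\Lambda}(I)$, and let $N^{(\ell)}$ be the same count with $m_\ell$ resampled independently. Then

$$N^2\le\sum_\ell(N^{(\ell)}+2p)\operatorname{tr}P_\ell\mathbf 1_I(T_\Lambda).$$

Apply (4) to each term, and then the first bound. ∎

The map $E\mapsto1/E$ preserves $I_K$, so (5) also holds for $A$, with $|\Lambda|=L$.

**Claim 3.** *Fix an orthonormal eigenbasis of $A$ and an integer $d\geq 0$. Each eigenvector with eigenvalue in $I_K$ can be assigned a window of at most $2d+1$ consecutive layers, so that the expected total mass of these eigenvectors outside their windows is at most $CLe^{-\mu d}$.*

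*Proof.* Such an eigenvector satisfies $T\psi=E\psi$ with $E\in I_K$. Fix $i<j$ and $\Lambda=\{i+1,\dots,L\}$. If $G^\Lambda(E)$ exists, the rows in $\Lambda$ give $\psi_j=-G^\Lambda_{j,i+1}(E)\,T_{i+1,i}\psi_i$. Therefore

$$|\psi_j|^2\le|\psi_j|^{1/4}\le Cm_i^{1/8}h(E),\qquad h(E)=\mathbf 1_{I_K}(E)\,v_j^{1/8}\|R^\Lambda_{j,i+1}(E)\|^{1/4}.$$

At the finitely many $E\in I_K$ where the inverse fails to exist, set $h=\infty$. The function $h$ does not depend on $m_i$. By (4), Cauchy–Schwarz and Claim 2,

$$\mathbb E\sum_\psi|\psi_i|^2|\psi_j|^2\le C\int_{I_K}\mathbb E\,h(E)\,dE\le Ce^{-\mu(j-i)}.$$

Sum over the pairs with $|i-j|>d$. Since $\sum_i|\psi_i|^2=1$,

$$\min_i\sum_{j:|j-i|>d}|\psi_j|^2\le\sum_{i,j:|i-j|>d}|\psi_i|^2|\psi_j|^2,$$

and we center the window at the minimizing $i$. ∎

Restricting to $I_K$ loses few eigenvectors, as Appendix B shows.

**Observation 3.** *For every $\delta>0$ there is a $K$ such that the expected number of nonzero eigenvalues of $A$ outside $I_K$ is at most $\delta L+2a$.*

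We now pass from $A$ to $H$. Let $r=\lceil L^{3/4}\rceil$, and let $A'$ be the principal submatrix of $A$ on the layers after $r$. This is the matrix $A$ of a network of depth $L-r$ whose input $z_r$ is independent of its weights, so all our results apply to it. Appendix C proves that it accounts for nearly all of $H$.

**Claim 4.** *Under (1), with probability tending to one,*

$$H/\kappa=B\oplus(A'+\mathcal E)+\Delta,$$

*where all matrices are symmetric, $B$ acts on the first $r$ layers, $\|\mathcal E\|\le L^{-2}$, and $\operatorname{rank}\Delta\le2a$.*

In particular, at most $(2a-1)L+o(L)$ eigenvalues of $H$ exceed $|\kappa|/L^2$ in absolute value. In an orthonormal eigenbasis of $H$, call the $(2a-1)L$ eigenvectors with the largest absolute eigenvalues the *leading* ones.

**Claim 5.** *For every $\delta>0$ there is an $s=s(\delta,a,\nu)$ with the following property. Under (1), for all large $L$ and with probability at least $1-\delta$, all but $\delta L$ of the leading eigenvectors of $H$ have mass at least $1-\delta$ on some set of at most $s$ layers.*

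*Proof.* We work on the event of Claim 4 and restrict expectations to it. Put $M=B\oplus A'$ and $M'=H/\kappa$. The *leak* of a unit vector is its least mass outside a set of $s$ layers. By Markov's inequality, it suffices to make the expected total leak of the leading eigenvectors at most $\delta^3L/2$.

Let $N_0$ be the number of nonzero eigenvalues of $A'$ outside $I_K$. By Claims 1 and 4, $M'$ has at least $(2a-1)L-N_0-o(L)$ eigenvalues in $I_{2K}$. It has at most $(2a-1)L+o(L)$ of absolute value at least $1/(2K)$. So all but $N_0+o(L)$ leading eigenvectors have their eigenvalue in $I_{2K}$.

Fix a large $\beta$. Partition $I_{2K}$ into at most $CL/\beta$ intervals $I$, with half-lengths between $\beta/(2L)$ and $\beta/L$. Let $I^+$ be the interval with the same center $\lambda_I$ and half-length $\beta^2/L$. For large $L$ these lie in $I_{4K}$, and each point belongs to at most $C\beta$ of them.

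Let $Q$ be the spectral projection of $M$ onto the complement of $I^+$. Suppose a unit vector $\psi$ lies in the spectral subspace of $M'$ for $I$, and that $\Delta\psi=0$. Then $|(M-\lambda_I)\psi|\le2\beta/L$, so $|Q\psi|\le2/\beta$. The condition $\Delta\psi=0$ removes at most $2a$ dimensions. Summing over any orthonormal basis of that spectral subspace therefore gives

$$\sum_\psi|Q\psi|^2\le2a+4N_{M'}(I)/\beta^2. \tag{6}$$

Fix integers $q,d$ and set $s=q(2d+1)$. Call $I$ *good* if:

- $I^+$ contains no eigenvalue of $B$;
- $I^+$ contains at most $q$ eigenvalues of $A'$;
- the corresponding eigenvectors of $A'$ have total mass at most $\beta^{-2}$ outside their windows from Claim 3.

For a good $I$, these windows cover at most $s$ layers. Any unit vector $\psi$ has norm at most $|Q\psi|+1/\beta$ outside them. By (6), the total leak from all good intervals is at most

$$\sum_I\big(4a+10N_{M'}(I)/\beta^2\big)\le CL/\beta .$$

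By (5), $\mathbb E N_{A'}(I^+)^2\le C\beta^4$. The matrix $B$ has $pr=o(L)$ eigenvalues. Markov's inequality and Claim 3 thus bound the expected number of bad intervals by

$$C\beta^3L\,(q^{-2}+e^{-\mu d})+o(L).$$

Each interval satisfies $N_{M'}(I)\le2a+N_{A'}(I^+)+N_B(I^+)$, and the last terms sum to $o(L)$. By Cauchy–Schwarz, the expected number of eigenvalues of $M'$ in bad intervals is at most $C\beta^3L(q^{-2}+e^{-\mu d})^{1/2}+o(L)$.

Each leak is at most one, so the expected total leak is at most

$$\mathbb EN_0+CL/\beta+C\beta^3L\,(q^{-2}+e^{-\mu d})^{1/2}+o(L).$$

Choose $K$ using Observation 3, then $\beta$, and then $q$ and $d$. ∎

The $s$ layers need not be consecutive, because $\Delta$ can mix a few distant windows whose eigenvalues nearly coincide.

## 7 The eigenvalues

By Observation 3 and (5), the typical spacing between nonzero eigenvalues of $A$ is of order $1/L$. We now magnify the spectrum to this scale.

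**Claim 6.** *Fix $\lambda\in I_K$. The point processes $\{L(\lambda'-\lambda):\lambda'\text{ an eigenvalue of }A\}$, counted with multiplicity, are tight. Each of their limits in law as $L\to\infty$ is a homogeneous Poisson process, with a possibly random rate that is at most $C$.*

*Proof.* Tightness follows from (5). By the change of variables $E=1/\lambda$, it suffices to treat $T$ near $E$. Fix a continuous $\chi\ge0$ supported in $[-t,t]$, and let $I=[E-t/L,E+t/L]$. Implied constants below may depend on $\chi$ and $t$.

*Cutting the chain.* Divide the layers into $k=\lceil\log L\rceil$ intervals $\Lambda$ of nearly equal length, and let $T^0=\bigoplus T_\Lambda$. Let $G$ and $G^0$ be the resolvents of $T$ and $T^0$ at $E$.

Summing the bound of Claim 2 shows that $\|GP_\ell\|$ and $\|G^0P_\ell\|$ have bounded moments of order $1/4$. The difference $G^0-G=G(T-T^0)G^0$ is a sum of two terms per cut, so Hölder's inequality gives $\mathbb E\|G-G^0\|^{1/12}\le Ck$. Hence the largest difference between the ordered eigenvalues of $G/L$ and $G^0/L$ tends to zero in probability.

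The function $x\mapsto\chi(1/x)$ is uniformly continuous and vanishes near zero. By (5), the number of these eigenvalues at which it is nonzero is tight. Therefore

$$\operatorname{tr}\chi(L(T-E))-\sum_\Lambda\xi_\Lambda(\chi)\to0\quad\text{in probability},\qquad \xi_\Lambda(\chi)=\operatorname{tr}\chi(L(T_\Lambda-E)).$$

*Summing independent pieces.* Write $N_\Lambda=N_{T_\Lambda}(I)$. Appendix D proves that

$$\sum_\Lambda\mathbb E\big[N_\Lambda\mathbf 1_{\{N_\Lambda\ge2\}}\big]\to0. \tag{7}$$

Given the directions, the matrices $T_\Lambda$ are independent. Let $\pi_L$ be the random measure defined by $\int\chi\,d\pi_L=\sum_\Lambda\hat{\mathbb E}\,\xi_\Lambda(\chi)$. By (5), its density on any fixed bounded set is at most $C$ for large $L$, with $C$ independent of the set.

The numbers $x_\Lambda=\hat{\mathbb E}[1-e^{-\xi_\Lambda(\chi)}]$ are $O(1/k)$. Also, $1-e^{-\xi_\Lambda(\chi)}$ equals $\xi_\Lambda(1-e^{-\chi})$ when $N_\Lambda\le1$, and otherwise differs from it by at most $N_\Lambda$. So (7) gives

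$$\mathbb E\,e^{-\sum_\Lambda\xi_\Lambda(\chi)}=\mathbb E\prod_\Lambda(1-x_\Lambda)=\mathbb E\exp\Big(-\int(1-e^{-\chi})\,d\pi_L\Big)+o(1).$$

Along a subsequence, $\pi_L$ converges in law to a random measure $\pi$ with density at most $C$. The right side then converges to the Laplace functional of the Poisson process with intensity $\pi$.

*The intensity is flat.* Multiply every mass by $1+\theta/L$. This multiplies $T^0$ by the same factor, and moves a magnified eigenvalue $x$ to $x+\theta E+\theta x/L$. The likelihood ratio between the two laws of the masses has second moment $(1-\theta^2/L^2)^{-pL/2}\to1$. By (5) and independence, $\sum_\Lambda\xi_\Lambda(\chi)$ has a bounded second moment given the directions. Cauchy–Schwarz now shows that

$$\int\chi(x+\theta E)\,d\pi_L(x)-\int\chi\,d\pi_L\to0$$

for every $\theta$. So $\pi$ is translation invariant, and is a multiple of Lebesgue measure. ∎

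**Claim 7.** *Under (1), there are random multisets $\mathcal X_L$ that satisfy the conclusion of Claim 6 at every $\lambda\ne0$ and approximate the spectrum of $H/\kappa$ as follows. Fix $t$. With probability tending to one, for all $\lambda$ outside a set of measure $O(L^{-1/4})$, every interval $I\subset[\lambda-t/L,\lambda+t/L]$ satisfies*

$$\big|N_{H/\kappa}(I)-\#(\mathcal X_L\cap I)\big|\le2a .$$

*For one example, there is no exceptional set and $2a$ can be replaced by $1$.*

*Proof.* Let $\mathcal X_L$ be the spectrum of $A'+\mathcal E$, with $\mathcal E=0$ off the event of Claim 4. Its points are within $L^{-2}$ of those of $A'$, so the magnified limits agree. Exclude the $\lambda$ within $t/L$ of one of the $pr$ eigenvalues of $B$, and use $\operatorname{rank}\Delta\le2a$. For one example, use the spectrum of $A$ and the identity $H=\kappa A+\rho\gamma\gamma^\top$. ∎

This excludes GOE statistics. Draw $\lambda$ uniformly from any subset of $I_K$ of positive measure. By Claim 7 and Fatou's lemma, the window $[\lambda-t/L,\lambda+t/L]$ holds at most $2a$ eigenvalues of $H/\kappa$ with probability at least $e^{-Ct}-o(1)$. For the GOE bulk limit with any positive density, the same event has probability at most $e^{-ct^2}$ for large $t$ [20]. So the set of $\lambda$ at which the magnified spectrum converges to a GOE limit has measure zero.

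## 8 Conclusion

At Gaussian initialization, the Hessian of a tall-skinny network behaves like a disordered chain. A typical curvature direction involves a bounded number of layers, and the eigenvalues lack the rigidity of the GOE. On one example, the long-range part of the damped inverse has rank one.

The results concern initialization, and they rely on the homogeneity of the activation. We have not shown that the Poisson rate is deterministic or that it converges. Our constants also deteriorate quickly with the width, because the proof waits for rare weak links. Finding the depth at which the GOE statistics of [2] give way to localization remains open.

## Appendix A: The pseudoinverse

Near regular weights, the matrices $D_\ell$ are constant. Differentiating along a direction $U$ gives

$$\dot z_\ell=J_\ell\dot z_{\ell-1}+D_\ell U_\ell z_{\ell-1},\qquad \dot b_{\ell-1}=J_\ell^\top\dot b_\ell+U_\ell^\top c_\ell,\qquad \dot z_0=\dot b_L=0 .$$

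Put $\alpha_\ell=\langle\gamma_\ell,U_\ell\rangle$, $x_\ell=\Pi_\ell\dot z_\ell/f$ and $y_\ell=\Pi_\ell^\top\dot b_\ell/f$. Then $x_\ell\perp b_\ell$, $y_\ell\perp z_\ell$ and $x_0=y_L=0$. Moreover,

$$\dot z_\ell=fx_\ell+z_\ell\sum_{i\le\ell}\alpha_i,\qquad \dot b_\ell=fy_\ell+b_\ell\sum_{i>\ell}\alpha_i,\qquad \dot f=f\sum_i\alpha_i .$$

Substituting these into the derivative of $\gamma_\ell=D_\ell b_\ell z_{\ell-1}^\top/f$ gives

$$(AU)_\ell=c_\ell x_{\ell-1}^\top+D_\ell y_\ell z_{\ell-1}^\top-\alpha_\ell\gamma_\ell. \tag{8}$$

Projecting the two recursions gives

$$D_\ell U_\ell z_{\ell-1}=f(x_\ell-J_\ell x_{\ell-1})+\alpha_\ell z_\ell,\qquad U_\ell^\top c_\ell=f(y_{\ell-1}-J_\ell^\top y_\ell)+\alpha_\ell b_{\ell-1}. \tag{9}$$

### A.1 The range

By (8), the range of $A$ lies in $\mathcal V$. Conversely, every element of $\mathcal V$ has the form (8) for some scalars $\alpha_\ell$ and some vectors $x_\ell\perp b_\ell$, $y_\ell\perp z_\ell$ with $1\le\ell<L$.

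Given these, impose the first equation of (9) for $\ell<L$ and the second for $\ell>1$. They prescribe $U_\ell z_{\ell-1}$ and $U_\ell^\top c_\ell$. They are compatible, since both give $c_\ell^\top U_\ell z_{\ell-1}=\alpha_\ell f$. So a solution $U$ exists, and its recursions reproduce the prescribed $x,y,\alpha$. The range is therefore $\mathcal V$.

### A.2 The quadratic form

Equations (8) and (9) give

$$\begin{aligned}\langle U,AU\rangle&=f\sum_\ell x_{\ell-1}^\top(y_{\ell-1}-J_\ell^\top y_\ell)+f\sum_\ell y_\ell^\top(x_\ell-J_\ell x_{\ell-1})-\sum_\ell\alpha_\ell^2\\&=2f\sum_{\ell<L}y_\ell^\top(x_\ell-J_\ell x_{\ell-1})-\sum_\ell\alpha_\ell^2 .\end{aligned}$$

Now evaluate (2) at $V=AU$. By (8), $X_\ell-x_\ell$ is a multiple of $z_\ell$ and $Y_\ell-y_\ell$ is a multiple of $b_\ell$. The projections in (2) remove both. Also $\langle\omega_\ell,V_\ell\rangle=\langle W_\ell,V_\ell\rangle=-\alpha_\ell$. So $\langle AU,TAU\rangle=\langle U,AU\rangle$ for all $U$, which means $ATA=A$.

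The linear maps $X_\ell$, $Y_\ell$ and $\langle\omega_\ell,\cdot\rangle$ vanish on $\mathcal V^\perp$, so $T$ does too. Hence $T=A^+$. ∎

## Appendix B: Gaussian estimates

For $0\le i\le j\le L$, define $\Theta_{ij}=\|J_j\cdots J_{i+1}\|\,|z_i|/|z_j|$, with an empty product equal to $I$.

**Observation 4.** *Each of $|\gamma_j|$, $|z_{j-1}|/|z_j|$ and $\Theta_{ij}$ exceeds $u$ with probability at most $C/u$.*

*Proof.* We use a sign symmetrization, as in Hanin and Nica [21]. Let $O_1,\dots,O_{L-1}$ be independent uniform diagonal sign matrices, and let $O_0=O_L=I$. The matrices $\tilde W_\ell=O_\ell W_\ell O_{\ell-1}$ are independent standard Gaussian matrices, independent of the signs.

The vectors $\tilde z_\ell=O_\ell z_\ell$ satisfy $\tilde z_\ell=D_\ell\tilde W_\ell\tilde z_{\ell-1}$, and the preactivation at layer $\ell$ is $O_\ell\tilde W_\ell\tilde z_{\ell-1}$. For $\ell<L$, its sign pattern is uniform given $\tilde W$ and $O_1,\dots,O_{\ell-1}$. So the $D_\ell$ are independent of each other and of $\tilde W$. The three quantities are unchanged by the signs, so we may compute them as though all the $D_\ell$ and $W_\ell$ were independent.

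In that model $W_j$ is independent of $(c_j,z_{j-1})$, and $f=c_j^\top W_jz_{j-1}$. So $1/|\gamma_j|$ is the absolute value of a standard Gaussian. Next, $|z_j|/|z_{j-1}|$ is at least $\nu$ times a $\chi_a$ variable. Finally, for $i<j$, the product $J_j\cdots J_{i+1}$ is independent of $z_i$ and is invariant in law under right rotations. So $1/\Theta_{ij}$ stochastically dominates the absolute value of one coordinate of a uniform unit vector. ∎

For $i<j$, the mixed derivative of $f$ along $U_i,U_j$ is $c_j^\top U_jJ_{j-1}\cdots J_{i+1}D_iU_iz_{i-1}$. The diagonal blocks of $\nabla^2f$ vanish, and

$$\|(\nabla^2f)_{ij}\|\le|f|\,|\gamma_j|\,\Theta_{i,j-1}\,\frac{|z_{i-1}|}{|z_i|}. \tag{10}$$

In particular, the blocks of $A$ are tight.

*Proof of Observation 3.* Observation 1 gives $\mathbb E\operatorname{tr}T^2\le CL$, with $C$ depending only on $a,\nu$. So the expected number of nonzero eigenvalues of $A$ in $(-1/K,1/K)$ is at most $CL/K^2$.

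Locally, $f$ depends on the layers after $\ell$ only through $b_\ell\in\mathbb R^a$. So the block of $A$ that crosses any cut has rank at most $a$. Cut the layers into groups of $k$, the last possibly shorter. Then $A$ differs from $\bigoplus A_\Lambda$ by rank at most $2a(L/k+1)$. The expected number of eigenvalues outside $[-K,K]$ is thus at most

$$2a(L/k+1)+pL\max_\Lambda\mathbb P(\|A_\Lambda\|>K).$$

Choose $k$ large. Then choose $K$ large, using the tightness of the blocks. ∎

## Appendix C: From one example to a dataset

### C.1 Inputs merge

We need a quantitative form of rank collapse, a familiar effect in deep random networks [22]. For two inputs, let $d_\ell$ be the distance between their normalized activations at layer $\ell<L$. When $\nu=1$, minimize this distance over a sign. We show that

$$\mathbb E\,d_\ell\le Ce^{-c\ell}. \tag{11}$$

By rotation invariance, $d_\ell$ is a Markov chain. Suppose its current value $d$ is small and positive. Up to scale, the next preactivations are $g$ and $g+tg'$, where $g,g'$ are independent standard Gaussian vectors and $t/d\to1$ as $d\to0$. The next value $d'$ satisfies $d'/d\le C|g'|/|g|$, and

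$$d'/d\to Z=|P^\perp Dg'|/|Dg|\qquad(d\to0).$$

Here $D$ holds the slopes at $g$, and $P^\perp$ projects orthogonally to $Dg$.

The signs of $g$ are independent of its absolute values, so $|Dg|$ and $|Dg'|$ have the same law. The projection almost surely shortens $Dg'$, so $\mathbb E\log Z<0$. Hence $\mathbb EZ^\eta<1$ for some $\eta\in(0,\frac12)$. By dominated convergence, there are $d_0,\theta\in(0,1)$ such that $\mathbb E(d')^\eta\le\theta d^\eta$ whenever $d\le d_0$.

From any pair of unit vectors, some choice of two layers reaches distance zero. If the vectors are not antipodal, pick $w$ with positive inner product with both, and use the layer $\mathbf 1w^\top$. If they are antipodal and $\nu<1$, first send them to the preactivations $\pm(1,-1,0,\dots,0)$, whose images under $\sigma$ are linearly independent. If they are antipodal and $\nu=1$, their distance is already zero.

So the probability of getting below $d_0/2$ in two steps is positive. It is lower semicontinuous in the pair, so by compactness it is at least some $q>0$.

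Let $h(d)=\min(d/d_0,1)^\eta$. One step never increases the expectation of $h$. Two steps multiply it by at most $\max\{\theta,\,1-q(1-2^{-\eta})\}<1$. Since $d\le2h(d)$, this proves (11).

When $\nu<1$, the two inputs have different slopes at layer $\ell+1$ with conditional probability at most $ad_\ell/2$. When $\nu=1$, the slopes always agree. Since $ne^{-cr}\to0$, Markov's inequality and a union bound show that, with probability tending to one:

- all examples have the same $D_\ell$ for every $\ell>r$;
- $z_r^k=\beta_k(z_r+u_k)$ for every $k$, with $\beta_k\ne0$ and $|u_k|\le e^{-cr}|z_r|$.

### C.2 Proof of Claim 4

On this event, and near the given weights, $f^k=b_r^\top z_r^k$. The vector $b_r$ is the same function of the layers after $r$ for every $k$. Let $\Gamma$ be its transposed Jacobian, which has $a$ columns. Below, derivatives are taken in the layers after $r$.

The block of $H$ joining these layers to the first $r$ has its range inside that of $\Gamma$. The diagonal block on these layers is

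$$\sum_k\partial_k\Phi\;\nabla^2f^k+\Gamma M\Gamma^\top$$

for a symmetric $a\times a$ matrix $M$. Also $\nabla^2f/f=A'+\gamma'\gamma'^\top$, where $\gamma'=\Gamma z_r/f$.

With probability $1-O(1/L)$, all $O(L^2)$ variables of Observation 4 are at most $L^3$, and so is $|W_{r+1}|$. For a fixed vector $u$, the blocks of $\nabla^2(b_r^\top u)$ obey (10) with the numerator $|z_{i-1}|$ replaced by

$$|J_{i-1}\cdots J_{r+1}u|\le\Theta_{r,i-1}|z_{i-1}|\,|u|/|z_r| .$$

In addition, $|b_r|\le|W_{r+1}||\gamma_{r+1}||f|/|z_r|$. So for all $u$,

$$\max\big\{|b_r^\top u|,\ \|\nabla^2(b_r^\top u)\|\big\}\le L^{13}|f|\,|u|/|z_r| .$$

Applying this to $u=u_k$ and $u=z_r$ gives, uniformly in $k$ and in operator norm,

$$\nabla^2f^k=f^k\big(A'+\gamma'\gamma'^\top+O(L^{26}e^{-cr})\big).$$

Multiply by $\partial_k\Phi/\kappa$ and sum over $k$. By (1), the total error $\mathcal E$ has norm $O(L^{26}e^{\sqrt L-cr})$, which is at most $L^{-2}$ for large $L$.

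Let $B$ be the block of $H/\kappa$ on the first $r$ layers. The remaining terms form a matrix

$$\Delta=\begin{bmatrix}0&M_1\Gamma^\top\\ \Gamma M_1^\top&\Gamma M_2\Gamma^\top\end{bmatrix},$$

whose rank is at most $2a$. ∎

## Appendix D: Eigenvalues do not come in pairs

We prove (7). Put $\delta=t/L$, and fix $\ell\in\Lambda$ with $1<\ell<L$. Let $G'$ be the resolvent at $E$ of $T_\Lambda$ with layer $\ell$ deleted. Let $F$ be the block column joining layer $\ell$ to the rest of $\Lambda$, and consider the Schur complement

$$\Sigma=T_{\ell\ell}-F^\top G'F$$

as an operator on $\mathcal V_\ell$. By Observation 1, the matrices $G'$, $\hat F=F/\sqrt{m_\ell}$ and $\hat\Sigma=\Sigma/m_\ell$ do not depend on $m_\ell$. Claim 2, applied to the intervals on either side of $\ell$, shows that $\|G'\hat F\|$ and $\|\Sigma\|$ are tight.

Let $\operatorname{gap}$ denote the smallest distance between two eigenvalues, counted with multiplicity.

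### D.1 The Schur complement has a gap

We show that $1/\operatorname{gap}\hat\Sigma$ is tight. Condition on the other layers and on $W_\ell z_{\ell-1}$, which fixes $c_\ell$. Then condition on $W_\ell^\top c_\ell$. The remainder $W_\ell-\omega_\ell$ is a standard Gaussian map from $z_{\ell-1}^\perp$ to $c_\ell^\perp$. It affects no activation, slope or backpropagated vector. By (2), it enters $T$ only through $T_{\ell\ell}$.

Write elements of $\mathcal V_\ell$ as $\alpha\bar c\bar z^\top+y\bar z^\top+\bar cx^\top$. Here $\bar c,\bar z$ are the unit vectors along $c_\ell,z_{\ell-1}$, with $y\perp\bar c$ and $x\perp\bar z$. The remainder contributes $\pm2|\gamma_\ell|^{-1}y^\top(W_\ell-\omega_\ell)x$ to (2). In these orthonormal coordinates,

$$|\gamma_\ell|\,\Sigma=\Sigma_0+\begin{bmatrix}0&0&0\\0&0&\Xi\\0&\Xi^\top&0\end{bmatrix},$$

where $\Sigma_0$ is fixed by the conditioning and $\Xi$ is an $(a-1)\times(a-1)$ standard Gaussian matrix.

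Let $q(\Xi)=\prod_{i<j}(\lambda_i-\lambda_j)^2$ be the discriminant of this matrix. It is a polynomial of degree at most $k=(2a-1)(2a-2)$. Its part of degree $k$ is the discriminant of the second summand alone. That summand has eigenvalues $0$ and plus or minus the singular values of $\Xi$, which are generically distinct. So this part is nonzero and independent of $\Sigma_0$. Projecting onto the Hermite polynomials of degree $k$ gives $\|q\|_{L^2}\ge c$.

The Carbery–Wright inequality [23] states that a polynomial of degree $k$ in standard Gaussians satisfies

$$\mathbb P\big(|q|\le\epsilon\|q\|_{L^2}\big)\le Ck\,\epsilon^{1/k}.$$

Hence $1/q$ is tight. On the other hand, $q\le|\gamma_\ell|^k(\operatorname{gap}\Sigma)^2(2\|\Sigma\|)^{k-2}$. Since $|\gamma_\ell|$, $\|\Sigma\|$ and $m_\ell$ are tight, so is $1/\operatorname{gap}\hat\Sigma$.

### D.2 A pair of eigenvalues would close the gap

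Suppose that $N_\Lambda\ge2$ and $\delta\|G'\|\le\frac12$. Then there is a two-dimensional subspace of $\bigoplus_{j\in\Lambda}\mathcal V_j$ on which the residual $e=(T_\Lambda-E)\psi$ satisfies $|e|\le\delta|\psi|$. Using primes for the components off layer $\ell$,

$$\psi'=G'e'-G'F\psi_\ell,\qquad (\Sigma-E)\psi_\ell=e_\ell-F^\top G'e' .$$

The first equation gives $|\psi|\le2(1+\|G'F\|)|\psi_\ell|$, so the components $\psi_\ell$ also span two dimensions. The second then gives

$$|(\Sigma-E)\psi_\ell|\le2\delta(1+\|G'F\|)^2|\psi_\ell| .$$

So $\Sigma$ has two eigenvalues within $2\delta(1+\|G'F\|)^2$ of $E$. Dividing by $m_\ell$ and using Cauchy–Schwarz,

$$\operatorname{gap}\hat\Sigma\le4\delta\,(1+m_\ell^{-1})(1+\|G'\hat F\|^2).$$

In all cases, therefore, $\mathbf 1_{\{N_\Lambda\ge2\}}\le(1+m_\ell^{-1})Z_\ell$, where

$$Z_\ell=\min\Big\{1,\ 2\delta\|G'\|+\frac{4\delta(1+\|G'\hat F\|^2)}{\operatorname{gap}\hat\Sigma}\Big\}.$$

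This variable does not depend on $m_\ell$. Set $Z_1=Z_L=1$.

### D.3 Summing over the layers

For fixed $\epsilon>0$ and large $L$, (5) gives $\mathbb P(\delta\|G'\|>\epsilon)\le C|\Lambda|\delta/\epsilon$. This tends to zero because $|\Lambda|=o(L)$. The other term in $Z_\ell$ is $\delta$ times a tight variable. So $\mathbb EZ_\ell\to0$ uniformly over $1<\ell<L$.

Finally, write $N_\Lambda=\sum_{\ell\in\Lambda}\operatorname{tr}P_\ell\mathbf 1_I(T_\Lambda)$ and apply (4) with $h=Z_\ell\mathbf 1_I$:

$$\sum_\Lambda\mathbb E\big[N_\Lambda\mathbf 1_{\{N_\Lambda\ge2\}}\big]\le\frac{Ct}L\sum_{\ell=1}^L\mathbb EZ_\ell\to0 .$$

This proves (7). ∎
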